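\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetAlgorithmName{Protocol}{Protocol}{List of Protocols}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Synchronizing Rankings with a Few Bits of Feedback: Exact Trade-offs for Long Scores and for Many Edits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver holds a copy of a ranking of $n$ items that has suffered $d$ deletions and at most $k$ other edits. It must recover the original without error while sending at most $b$ bits of feedback. We show that, to first order, the transmitter needs exactly
\[
\min\{n,\ d+k+\lfloor k/2^b\rfloor\}
\]
symbols, however many rounds are allowed. We prove this in two settings. In the first, rankings are lists of scores, an edit changes a score, and the score length grows while $n,d,k$ stay fixed. In the second, rankings are permutations, edits are translocations or transpositions, a symbol has $\log n$ bits, and $d+k=n^{1-o(1)}$. For scores with $d+k<n$, it follows that $\lceil\log(k+1)\rceil$ feedback bits are necessary and sufficient to reach the genie-aided limit. For permutations with any number of edits, we show that $b$ feedback bits suffice for a factor $1+2^{-b}$ from that limit, up to lower-order terms. For fixed $b$ and a linear number of deletions and translocations, we attain the optimal trade-off, up to $\varepsilon n$ symbols, in deterministic polynomial time.
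\end{abstract}

\section{Introduction}

Playlists, priority lists and search results are often stored at several sites and edited separately. Items drop out, rise or fall, trade places, or receive new scores. Su and Milenkovic~\cite{SM} asked how many bits are needed to bring a remote copy of such a ranking up to date. They gave separate budgets to the forward link and the feedback link, and paid particular attention to the case in which the feedback budget may not grow with the length of the ranking. Their benchmark is the \emph{genie-aided limit}, the cost when the transmitter knows the receiver's copy. For random deletions, they came within a factor of five of this limit using limited feedback. They obtained a factor of three for one translocation and a factor of six for one transposition.

For worst-case edits, the two extremes of the feedback budget have a long history. Without feedback, synchronization is a coding problem. Over a large alphabet, $k$ substitutions cost $2k$ symbols~\cite{AE}, twice the genie-aided limit. For permutations and a fixed number $d$ of deletions, the Gilbert--Varshamov argument gives about $2d\log n$ bits, against a limit of $d\log n$; see~\cite{WNCV} for refinements and constructions. For codes over a fixed alphabet, the coefficient $2d$ was only recently lowered to $2d-1$~\cite{EG}. At the other extreme, Orlitsky~\cite{O93} proved that three messages asymptotically reach the genie-aided limit for every balanced problem. The feedback in his protocol grows with the size of the problem. He also showed, for the league problem, that feedback can shorten a forward message exponentially~\cite{O90}. To our knowledge, the optimal cost of synchronization with a prescribed number of feedback bits was not known, even for one bit.

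We study this cost, denoted by $C_b$ for $b$ feedback bits, in two models.
\begin{itemize}
\item \emph{The permutation model:} the transmitter holds a permutation of $n$ items. The receiver's copy has undergone at most $k$ translocations or transpositions, and $d$ deletions.
\item \emph{The score model:} the ranking is stored as a list of $n$ scores from an alphabet of size $q$, and the scores themselves must be recovered. In the receiver's copy, $d$ scores are missing and at most $k$ others are outdated.
\end{itemize}
The answer is governed by the integer
\begin{equation}\label{eq:N}
N_b=\min\{n,\ d+k+\lfloor k/2^b\rfloor\}.
\end{equation}
We prove the following results.
\begin{enumerate}
\item In the score model with $n,d,k,b$ fixed and $q\to\infty$, we have $C_b=N_b\log q+O(\sqrt{\log q})$ (Theorem~\ref{thm:score}). Thus, if $d+k<n$, the genie-aided limit is reached to first order if and only if $2^b>k$. For one outdated score, one bit of feedback is as good as the genie.
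\item In the permutation model with $d+k=n^{1-o(1)}$, we have $C_b=(1+o(1))N_b\log n$ (Theorem~\ref{thm:perm}). As long as $N_b<n$, each feedback bit halves the gap to the genie-aided limit, to first order.
\item For permutations with arbitrary $d$ and $k$, the cost $C_b$ is at most $1+2^{-b}$ times the genie-aided limit, up to lower-order terms (Theorem~\ref{thm:perm}). One bit therefore gives a factor of $3/2$. This follows from a bound that holds for every synchronization problem (Theorem~\ref{thm:general}).
\item For fixed $b$ and $\varepsilon>0$, there is a deterministic polynomial-time protocol for $d$ deletions and $k$ translocations that sends at most $(N_b+\varepsilon n)\log n$ bits when $n$ is large (Theorem~\ref{thm:fast}).
\end{enumerate}
The lower bounds allow any number of rounds, and all our protocols use three messages. We do not claim that the bound in the third result is optimal when there are few edits.

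The main new construction is the one that achieves the floor in~\eqref{eq:N}, where random hashing gives only $k/2^b$. We show that each way in which a protocol might fail can be excluded by a convexity argument on a sphere, provided that the real coefficients of its checksums are chosen suitably. Different failures call for different coefficients. We meet all these demands at once by taking the coefficients from a number field and devoting one real embedding to each failure. The use of spheres goes back to Behrend~\cite{Beh}. Related constructions have been applied to shared channels~\cite{AMS} and to nonlinear list-decodable codes~\cite{GST}. Other borrowed ideas are credited where they are used.

Section~\ref{sec:notation} sets up the problem, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:perm} and~\ref{sec:score} treat permutations and scores, respectively. Section~\ref{sec:fast} gives the polynomial-time protocol.

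\section{Notation and Preliminaries}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and let $\mathbb S_n$ be the set of permutations of $[n]$, viewed as sequences of items. Logarithms are binary. Throughout, $b\ge0$ is an integer, $m=2^b$, and $r=d+k$ satisfies $1\le r\le n$.

\begin{definition}
A \emph{synchronization problem} is a finite nonempty set of \emph{admissible} pairs $(x,y)$. The transmitter knows $x$ and the receiver knows $y$. A protocol is deterministic, and the transcript so far determines who sends the next bit or whether the protocol stops. At the end, the receiver must output $x$. Among protocols that send at most $b$ feedback bits on every admissible pair, $C_b$ is the least worst-case number of forward bits.
\end{definition}

Let $X_y$ be the set of all $x$ admissible with $y$, and put $\mu=\max_y|X_y|$. Let $\lambda$ be the largest number of values $y$ admissible with a single $x$. The \emph{genie-aided limit} is $\log\mu$. For fixed $y$, the forward strings produced by the members of $X_y$ form a prefix code, so $C_b\ge\log\mu$ for every $b$.

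A \emph{translocation} removes one item from a permutation and reinserts it elsewhere. A \emph{transposition} exchanges two items. In the permutation model, $(\sigma^X,\sigma^Y)$ is admissible if $\sigma^Y$ arises from $\sigma^X\in\mathbb S_n$ by at most $k$ edits followed by the deletion of $d$ items. The permitted edits may be translocations, transpositions, or both. The results of Sections~\ref{sec:lower} and~\ref{sec:perm} hold for each of these three choices.

In the score model, $x\in[q]^n$. The word $y$ has erasure marks on a set $D$ of $d$ coordinates and differs from $x$ in at most $k$ other coordinates. The transmitter does not know $D$. For fixed $n$, the genie-aided limit is $r\log q+O(1)$.

\section{The Cost of Limited Feedback}\label{sec:lower}

A transmitter with a given input can face only $m$ feedback strings. We find one rival input for each of them, and then a single receiver's copy that is consistent with all the rivals.

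\begin{lemma}\label{lem:fool}
Let $\mathcal F$ be a set of inputs such that any $m+1$ members, not necessarily distinct, are admissible with a common $y$. Then $C_b\ge\log|\mathcal F|-b$.
\end{lemma}

\begin{IEEEproof}
Consider a protocol with $c$ forward bits and $b$ feedback bits, and suppose that $|\mathcal F|>2^{b+c}$. For $\beta\in\{0,1\}^b$, let $T_\beta(x)$ be the transcript obtained when the receiver is replaced by a device that reads out the bits of $\beta$ in order. We stop this run early if either budget is about to be exceeded.

For fixed $\beta$, the map $T_\beta$ takes at most $2^c$ values. Hence at most $2^c$ members of $\mathcal F$ share their value with no other member. It follows that some $x\in\mathcal F$ has, for every $\beta$, a rival $x_\beta\in\mathcal F\setminus\{x\}$ with $T_\beta(x_\beta)=T_\beta(x)$.

Choose $y$ admissible with $x$ and with all the $x_\beta$. Let $\beta$ extend the feedback string of the run on $(x,y)$. That run has transcript $T_\beta(x)$. By induction along the transcript, so does the run on $(x_\beta,y)$: the forward bits agree by the choice of $x_\beta$, and the feedback bits depend only on $y$ and on earlier bits. The receiver gives the same output in both runs, a contradiction.
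\end{IEEEproof}

The common copy is built by letting the inputs take turns, as in the generalized Singleton bound for list decoding~\cite{ST}.

\begin{theorem}\label{thm:lower}
In the score model, $C_b\ge N_b\log q-b$. In the permutation model, $\mu\ge r!$ and $C_b\ge\log(N_b!)-\log n$.
\end{theorem}

\begin{IEEEproof}
Write $N=N_b$. Given $m+1$ inputs, assign the positions $1,\dots,N-d$ to them cyclically, and call the assigned input the \emph{owner} of the position. The number of these positions that a given input does not own is at most
\begin{equation}\label{eq:owners}
(N-d)-\left\lfloor\frac{N-d}{m+1}\right\rfloor\le k .
\end{equation}
Indeed, the left side is nondecreasing in $N-d$. Also, $N-d\le k+\lfloor k/m\rfloor$ and $k+\lfloor k/m\rfloor\ge(m+1)\lfloor k/m\rfloor$.

For scores, let $\mathcal F$ consist of the $q^N$ words that equal $1$ beyond position $N$. Let $y$ copy the owner at each position up to $N-d$, have erasures at the next $d$ positions, and equal $1$ afterwards. By~\eqref{eq:owners}, Lemma~\ref{lem:fool} applies.

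For permutations, let $\mathcal F$ consist of the $N!$ permutations that agree with the identity beyond position $N$. Process $i=1,\dots,N-d$ in order. At step $i$, take the item at position $i$ in the current version of the owner. Bring this item to position $i$ in each of the other permutations, using at most one edit of a permitted type. The current permutations already agree before position $i$ and after position $N$, so these positions are not disturbed. At the end, positions $N-d+1,\dots,N$ hold the same set of $d$ items in all the permutations. Deleting these items gives a common $\sigma^Y$. By~\eqref{eq:owners} and Lemma~\ref{lem:fool}, $C_b\ge\log(N!)-b$. This proves the bound on $C_b$ when $m\le k$.

Finally, in any rearrangement of the first $r$ items of the identity, $k$ edits suffice to put the items $1,\dots,k$ in place. Deleting the items $k+1,\dots,r$ then always gives the same sequence. Thus $\mu\ge r!$. This also settles the case $m>k$, in which $N=r$.
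\end{IEEEproof}

\section{Synchronization from Deletions, Translocations and Transpositions}\label{sec:perm}

Protocol~\ref{prot:general} applies to any synchronization problem. As in~\cite{O93}, a first hash reduces the receiver's candidates to a short list, and the receiver selects a second hash that separates the list. Here it has only $m$ functions to choose from.

\begin{algorithm}
\caption{General Protocol}\label{prot:general}
The transmitter sends $h_0(x)$\;
The receiver sends $j\in[m]$ such that $h_j$ is injective on $\{x'\in X_y:h_0(x')=h_0(x)\}$\;
The transmitter sends $h_j(x)$.
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $L=\lceil\log(e\mu^2\lambda)\rceil$. For every synchronization problem, there are functions $h_0,\dots,h_m$ for which Protocol~\ref{prot:general} always succeeds and gives
\[
C_b\le\log\mu+2^{-b}\log\lambda+3\log L+3 .
\]
\end{theorem}

\begin{IEEEproof}
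We use the Lov\'asz local lemma~\cite{AS} in the following form. Suppose that bad events are determined by independent variables, that each has probability at most $p$, and that each shares variables with at most $\Gamma$ of the events, itself included. If $ep\Gamma\le1$, then all the events can be avoided.

Choose the values of $h_0$ independently and uniformly in $[\mu]$. The bad event for $y$ is that $L+1$ members of $X_y$ receive the same value. Its probability is at most $\binom{\mu}{L+1}\mu^{-L}\le\mu2^{-L}$, and we may take $\Gamma=\mu\lambda$. Fix $h_0$ avoiding all these events.

Call the nonempty sets $X_y\cap h_0^{-1}(a)$ \emph{lists}. Each list has at most $L$ members, and each $x$ lies in at most $\lambda$ lists. Choose the values of $h_1,\dots,h_m$ independently and uniformly in $[Q]$, where $Q=\lceil2L^3\lambda^{1/m}\rceil$. The bad event for a list is that no $h_j$ is injective on it. Its probability is at most
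\[
\left(\frac{L^2}{2Q}\right)^m\le\frac1{4L\lambda},
\]
and we may take $\Gamma=L\lambda$. These events can therefore be avoided too. The forward cost is $\lceil\log\mu\rceil+\lceil\log Q\rceil$.
\end{IEEEproof}

\begin{theorem}\label{thm:perm}
In the permutation model, the following hold uniformly in $b$.
\begin{enumerate}
\item For arbitrary $n,d,k$, as $\mu\to\infty$,
\[
C_b\le(1+2^{-b})\log\mu+O(\log\log\mu).
\]
\item If $n\to\infty$ and $d+k=n^{1-o(1)}$, then $\log\mu=(1+o(1))(d+k)\log n$ and
\[
C_b=(1+o(1))\,N_b\log n .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Renaming items preserves admissibility. It acts transitively on the $n!$ permutations and on the $n!/d!$ sequences of $n-d$ distinct items. Counting admissible pairs in two ways gives $\lambda=\mu/d!$. The first claim now follows from Theorem~\ref{thm:general}.

For the second claim, we count the permutations within $k$ edits of a given one. Regard transpositions as acting on item names and translocations as acting on positions. These two actions commute. A permutation that requires exactly $s$ transpositions can be written as $(i_1\,j_1)\cdots(i_s\,j_s)$ with $i_1<\dots<i_s$, so there are at most $\binom ns n^s$ such permutations. The effect of translocating $t$ distinct items is determined by those items and their final positions, which leaves at most $\binom nt n^t$ possibilities. The count is thus at most
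\[
\sum_{s+t\le k}\binom ns\binom nt n^{s+t}\le n^k\sum_{i\le r}\binom{2n}{i}\le n^k\left(\frac{2en}{r}\right)^r .
\]
Edits are reversible, and the deleted items can be reinserted in at most $n^d$ ways. Since $\log(2en/r)=o(\log n)$, we obtain $\log\mu\le(1+o(1))r\log n$. The matching lower bound follows from $\mu\ge r!$.

Moreover, $\log d!\ge d\log n-r\log(en/r)$, so $\log\lambda\le k\log n+o(r\log n)$. Theorem~\ref{thm:general} gives $C_b\le(r+k/m+o(r))\log n$. Sending the whole permutation gives $C_b\le\lceil n\log n\rceil$. Together, these prove the upper bound. The lower bound follows from Theorem~\ref{thm:lower}, because $N_b\ge r=n^{1-o(1)}$ implies $\log(N_b!)=(1-o(1))N_b\log n$.
\end{IEEEproof}

\section{Synchronization from Missing and Outdated Scores}\label{sec:score}

For fixed $n$, Theorem~\ref{thm:general} gives about $r+k/m$ symbols in the score model. Theorem~\ref{thm:lower} requires only $r+\lfloor k/m\rfloor$. We now show that the lower bound is the truth.

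We represent each score by a vector in $\R^\ell$, so that a word is an element of $(\R^\ell)^n$. A row vector $a\in\R^n$ defines the \emph{checksum} $ax=\sum_i a_ix_i\in\R^\ell$. The \emph{Gram matrix} of $x$ has entries $\langle x_i,x_j\rangle$, and it determines $\|ax\|$ for every $a$. When $\ell$ is large and the coordinates are small integers, the Gram matrix is much cheaper to send than a single score.

To see how this helps, take $n=2$, $d=0$ and $k=1$. The transmitter announces $\rho=\|x_1-x_2\|$, and the receiver computes $w=y_1-y_2$. Two distinct candidates with the same checksum $x_1+x_2$ have differences $x_1-x_2$ of the form $w+u$ and $w-u$, with $u\ne0$. Both have norm $\rho$, so $\|w\|<\rho$. For the checksum $2x_1-x_2$, the differences have the form $w-u$ and $w-2u$, which forces $\|w\|>\rho$. Hence one of the two checksums separates all the candidates, and one feedback bit selects it.

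\subsection{Excluding one pattern of failure}

Assume that $r<n$. A \emph{system} is a tuple of row vectors $(u_1,\dots,u_{r-1};v_0,\dots,v_k)$ of length $n$. A \emph{pattern} consists of a set $D\subseteq[n]$ of size $d$ and, for $0\le j\le k$, two sets $E_j,E_j'\subseteq[n]$ of size $r$ that contain $D$.

\begin{definition}
A real system \emph{fails} on a pattern if, for some $\ell$, there are words $y$ and $x^{j},\tilde x^{j}$ $(0\le j\le k)$ in $(\R^\ell)^n$ with the following properties.
\begin{itemize}
\item[(F1)] The words $x^j,\tilde x^j$ all have the same Gram matrix and the same checksums $u_1,\dots,u_{r-1}$.
\item[(F2)] The word $x^j$ agrees with $y$ outside $E_j$, and $\tilde x^j$ agrees with $y$ outside $E_j'$.
\item[(F3)] For every $j$, we have $x^j\ne\tilde x^j$ and $v_jx^j=v_j\tilde x^j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:pattern}
For every pattern, there is a nonempty open set of real systems that do not fail on it.
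\end{lemma}

\begin{IEEEproof}
Adjoin an auxiliary row vector $\varphi$ to the system, and call the resulting tuple $\xi$. We say that $\xi$ is \emph{regular} if all $r\times r$ minors of the matrix with rows $\varphi,u_1,\dots,u_{r-1}$ are nonzero. For regular $\xi$, let $H$ be the span of these rows. For $a\in H$, let $\gamma(a)$ be the coefficient of $\varphi$ in this basis.

By regularity, there are unique $a_j,a_j'\in H$ that agree with $v_j$ on $E_j$ and on $E_j'$, respectively. Put $\omega_j=a_j-a_j'$. Each $\omega_j$ vanishes on $D$. The members of $H$ that vanish on $D$ form a space of dimension $r-d=k$. Therefore $\omega_0,\dots,\omega_k$ are linearly dependent.

\emph{Step 1: a failure gives an affine relation.} Suppose that the system fails and that $\sum_{j\in J}s_j\omega_j=0$ for some index set $J$. By (F2) and (F3),
\[
a_j(x^j-y)=v_j(x^j-y)=v_j(\tilde x^j-y)=a_j'(\tilde x^j-y).
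\]
Hence $a_jx^j-a_j'\tilde x^j=\omega_jy$. Multiplying by $s_j$ and summing eliminates $y$:
\[
\sum_{j\in J}s_j\,(a_jx^j-a_j'\tilde x^j)=0 .
\]
By (F1), each word $x$ among the $x^j,\tilde x^j$ satisfies $ax=ax^0+\gamma(a)\varphi(x-x^0)$ for all $a\in H$. Substitute this and use $\sum s_j\omega_j=0$ again. With $c_j=s_j\gamma(a_j)$ and $c_j'=-s_j\gamma(a_j')$, we obtain
\begin{equation}\label{eq:affine}
\sum_{j\in J}\big(c_j\,\varphi x^j+c_j'\,\varphi\tilde x^j\big)=0,
\qquad\sum_{j\in J}(c_j+c_j')=0 .
\end{equation}

\emph{Step 2: the relation can be made convex.} The $\omega_j$ are rational functions of $\xi$. For each subfamily of them, the regular tuples at which its rank is as large as possible form a nonempty Zariski-open set. Choose $\xi$ in the intersection of these finitely many sets. Let $J$ index a minimal dependent subfamily, with dependency $\sum_{j\in J}s_j\omega_j=0$. All $s_j$ are nonzero. Fix $j^*\in J$.

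We modify $\xi$ twice, without changing $H$ or any $\omega_j$. First, the vectors $s_j\omega_j$ with $j\in J\setminus\{j^*\}$ are independent. So some nonzero linear functional on $H$ takes the value $2$ on each of them. Choose a new basis $\varphi,u_1,\dots,u_{r-1}$ of $H$ for which this functional is $\gamma$. Second, adding a multiple of $\varphi$ to $v_j$ adds the same multiple to both $a_j$ and $a_j'$. Use this freedom to make $c_j=1$ for every $j\in J$. Since $c_j+c_j'=\gamma(s_j\omega_j)$, we now have
\[
c_j'=1\quad(j\in J\setminus\{j^*\}),\qquad c_{j^*}'=1-2|J|<0 .
\]

Near the modified tuple, the subfamily indexed by $J\setminus\{j^*\}$ stays independent. The subfamily indexed by $J$ stays dependent, because its rank was already as large as possible. With $s_{j^*}$ held fixed, the dependency therefore varies continuously. Hence there are nonempty open sets $\Phi$ of vectors $\varphi$ and $\mathcal U$ of systems with the following property: throughout $\Phi\times\mathcal U$, the tuple is regular, $c_{j^*}'$ is negative, and all other coefficients in~\eqref{eq:affine} are positive.

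\emph{Step 3: no system in $\mathcal U$ fails.} Suppose that one does, and let $\varphi\in\Phi$. By~\eqref{eq:affine}, the vector $\varphi\tilde x^{j^*}$ is a convex combination, with positive weights, of the other vectors in that relation. By (F1), all these vectors have the same norm. Strict convexity of the Euclidean ball forces them to coincide. In particular, $\varphi(x^{j^*}-\tilde x^{j^*})=0$. The words witnessing the failure do not depend on $\varphi$, so this holds for all $\varphi$ in the open set $\Phi$. Thus $x^{j^*}=\tilde x^{j^*}$, contrary to (F3).
\end{IEEEproof}

\subsection{Excluding all patterns at once}

Let $K$ be a totally real number field whose degree $\kappa$ is at least the number of patterns. For example, take $K=\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. Assign to each pattern $S$ its own embedding $\iota_S:K\to\R$.

The $\kappa$ embeddings together map $K$ onto a dense subset of $\R^\kappa$. By Lemma~\ref{lem:pattern}, we can therefore choose, entry by entry, one system over $K$ such that for every $S$, its image under $\iota_S$ does not fail on $S$. Multiplying the system by a positive integer does not affect failure. So we may assume that its entries lie in the ring of integers $\mathcal O_K$. The field and the system depend only on $n,d,k$.

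Put $\ell=\lceil\sqrt{\log q}\rceil$ and $A=\lceil q^{1/(\kappa\ell)}\rceil$. Fix an integral basis of $\mathcal O_K$. Encode the $q$ scores by distinct vectors in $\mathcal O_K^\ell$ whose $\kappa\ell$ integer coordinates lie in $\{0,\dots,A-1\}$. Checksums and Gram matrices are computed in $\mathcal O_K$, using the bilinear form $\langle z,z'\rangle=\sum_t z_tz_t'$. Finally, split $v_0,\dots,v_k$ into at most $m$ groups, each of size at most $\lceil(k+1)/m\rceil=\lfloor k/m\rfloor+1$.

\begin{algorithm}
\caption{Protocol for Scores}\label{prot:score}
The transmitter sends the Gram matrix of $x$ and the checksums $u_1x,\dots,u_{r-1}x$\;
The receiver forms the set $\Lambda$ of words in $X_y$ consistent with this message, and names a group containing a checksum $v_j$ that is injective on $\Lambda$\;
The transmitter sends the checksums of $x$ in that group.
\end{algorithm}

\begin{theorem}\label{thm:score}
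In the score model with $n,d,k$ fixed and $q\to\infty$, for every $b$,
\[
N_b\log q-b\ \le\ C_b\ \le\ N_b\log q+O(\sqrt{\log q}).
\]
If $d+k<n$ and $b$ is fixed, then $C_b=(1+o(1))\log\mu$ if and only if $b\ge\log(k+1)$.
\end{theorem}

\begin{IEEEproof}
The lower bound is part of Theorem~\ref{thm:lower}. If $N_b=n$, the transmitter sends $x$. Otherwise $r<n$, and we use Protocol~\ref{prot:score}.

Suppose that no $v_j$ is injective on $\Lambda$. For each $j$, choose distinct $x^j,\tilde x^j\in\Lambda$ with $v_jx^j=v_j\tilde x^j$. Each of these words agrees with $y$ outside a set of size $r$ that contains the erased set $D$. These sets form a pattern $S$. Fill the erased entries of $y$ with zeros and apply $\iota_S$ to all the words. Since $\iota_S$ is an injective ring homomorphism, the images satisfy (F1)--(F3). This contradicts the choice of the system. Hence the receiver can always name a group, and the last message determines $x$.

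A checksum consists of $\kappa\ell$ integers of absolute value $O(A)$. It therefore costs $\kappa\ell(\log A+O(1))=\log q+O(\ell)$ bits. The Gram matrix consists of $n^2\kappa$ integers of absolute value $O(\ell A^2)$, and costs $O(\sqrt{\log q})$ bits. The number of checksums sent is at most $(r-1)+(\lfloor k/m\rfloor+1)=N_b$.

The last assertion follows because, for $r<n$, we have $N_b=r$ exactly when $m>k$.
\end{IEEEproof}

\section{Synchronization in Polynomial Time}\label{sec:fast}

Theorem~\ref{thm:perm} places no bound on computation. For a linear number of deletions and translocations, the same trade-off can be reached efficiently.

\begin{theorem}\label{thm:fast}
Fix $b$ and $\varepsilon>0$. For all large $n$ and all $d+k\le n$, there is a three-message protocol for $d$ deletions and at most $k$ translocations that uses $b$ feedback bits and at most $(N_b+\varepsilon n)\log n$ forward bits. Both parties run in deterministic time polynomial in $n$.
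\end{theorem}

We first reduce the problem to the score model, taking the position of an item as its score. We then construct suitable linear checksums.

\subsection{From translocations to outdated scores}

The next lemma adapts the indexing and repeated matching technique of~\cite{HS,HSS}.

\begin{lemma}\label{lem:tags}
After a one-way message of $O(n\log\log n)$ bits, the receiver can assign a position $z_i$ to each undeleted item $i$ so that all but $k+O(n/\sqrt{\log n})$ of these are the true positions in $\sigma^X$. The computation takes polynomial time.
\end{lemma}

\begin{IEEEproof}
Let $h=\lceil\log n\rceil$, and let $P$ be a prime between $h^2$ and $2h^2$. For a position $p$, write $p-1=uP+v$ with $0\le v<P$. Let $f_u\in\F_P[Z]$ be the polynomial of degree less than $h$ whose coefficients are the binary digits of $u$. The \emph{tag} of $p$ is $(v,f_u(v))$. For each item, the transmitter sends the tag of its position.

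An \emph{alignment} is a partial map from the items of $\sigma^Y$ to positions that respects tags and is strictly increasing along $\sigma^Y$. Two alignments disagree on at most $\nu=2h\lceil n/P\rceil=O(n/h)$ common items. Indeed, along those items, the pair of quotients $(u,u')$ is nondecreasing in both coordinates, so it takes at most $2\lceil n/P\rceil$ values. Each value has $u\ne u'$ and occurs fewer than $h$ times, since its occurrences give distinct roots of $f_u-f_{u'}$.

The receiver performs $g=\lceil\sqrt h\rceil$ rounds. In each round, it finds a largest alignment of the items not yet assigned, by a longest common subsequence computation, and records it in $z$. Any remaining items receive arbitrary positions.

The undeleted items that were never translocated, with their true positions, form an alignment. At most $g\nu$ of them are assigned wrongly during the rounds. Those still unassigned at the end form an alignment that was available in every round, so there are at most $n/g$ of them. The total number of errors is at most $k+g\nu+n/g$.
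\end{IEEEproof}

\subsection{Linear checksums}

We need a subspace design inequality. Such inequalities are known to control list sizes~\cite{CZ}. Goyal, Guruswami and Hsieh~\cite{GGH} obtained them over small alphabets from the expander construction of Alon, Edmonds and Luby~\cite{AEL}. Lemmas~\ref{lem:inner} and~\ref{lem:global} give a checksum version of that approach. Dimensions in this section are over $\F_2$.

\begin{lemma}\label{lem:inner}
For all positive integers $M,R,w_0$, there is an integer $\alpha_0$ with the following property. For every multiple $\beta$ of $\alpha_0$, there are $\F_2$-linear maps $g_1,\dots,g_R:(\F_2^\beta)^M\to\F_2^\beta$, computable in time polynomial in $\beta$, such that
\begin{equation}\label{eq:inner}
\sum_{i=1}^R\dim(W\cap\ker g_i)\le\sum_{l=1}^M\dim\pi_l(W)
\end{equation}
for every subspace $W$ of dimension at most $w_0$. Here $\pi_l$ is the $l$th coordinate projection.
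\end{lemma}

\begin{IEEEproof}
First let $\beta=\alpha_0$, and choose the maps uniformly at random. A violation gives an injective linear map $\psi:\F_2^w\to(\F_2^\beta)^M$, with $w\le w_0$, such that the subspaces $U_l=\ker\pi_l\psi$ and $V_i=\ker g_i\psi$ satisfy $\sum_i\dim V_i>\sum_l(w-\dim U_l)$.

Fix $w$ and such subspaces. At most $2^{\beta\sum_l(w-\dim U_l)}$ maps $\psi$ have the prescribed $U_l$. For each injective one, the probability that every $g_i\psi$ vanishes on $V_i$ is $2^{-\beta\sum_i\dim V_i}$. So a violation has probability at most $w_02^{w_0^2(M+R)-\beta}$. This is less than $1$ for large $\alpha_0$, and a search of constant size then finds suitable maps.

For a multiple $\beta$ of $\alpha_0$, split each coordinate into layers of $\alpha_0$ bits and apply these maps to each layer. We prove~\eqref{eq:inner} by induction on $\dim W$. Choose a layer projection $\rho$ with $\rho W\ne0$, and put $W'=W\cap\ker\rho$. Then
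\begin{align*}
\dim(W\cap\ker g_i)&\le\dim(W'\cap\ker g_i)+\dim(\rho W\cap\ker g_i),\\
\dim\pi_l(W)&\ge\dim\pi_l(W')+\dim\pi_l(\rho W).
\end{align*}
Adding the inequalities~\eqref{eq:inner} for $W'$ and $\rho W$ completes the induction.
\end{IEEEproof}

We also use two published results.
\begin{itemize}
\item \emph{Expanders}~\cite{GG}. For every $\theta>0$, there is a $\Delta$ such that, for every square $n$, one can construct in polynomial time a $\Delta$-regular bipartite multigraph on $n+n$ vertices whose normalized second singular value is at most $\theta$. Powers of the Margulis--Gabber--Galil graphs suffice.
\item \emph{List recovery}~\cite{GR,GW}. An $s$-folded Reed--Solomon code over $\F_Q$ evaluates polynomials at consecutive powers of a primitive element and groups the values into blocks of $s$. Fix $L'$ and $\eta'>0$, and let $s$ be a sufficiently large constant depending only on them. Suppose that the code has rate $R'$ and that each block is given a list of at most $L'$ values. Then all codewords that agree with the lists on at least a fraction $R'+\eta'$ of the blocks can be found deterministically in time polynomial in $Q$.
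\end{itemize}

Fix a large integer $w_0$, and put $\eta=1/w_0$ and $\zeta=\eta2^{-w_0^2}$. Choose $\Delta$ for $\theta=\eta\sqrt\zeta/w_0$. Choose $s\ge m/\eta$ for $L'=2^{w_0}$ and $\eta'=\eta/4$. Put $M=2s\Delta$, and take $\alpha_0$ from Lemma~\ref{lem:inner} with $R=4M$.

By adding $O(\sqrt n)$ items with known scores, we may assume that $n$ is a square divisible by $2s$. Let $\alpha$ be the least multiple of $\Delta\alpha_0$ that is at least $\log n$. We regard the score word as $x\in(\F_2^\alpha)^n$.

Place the items on the left side of the expander. Cut each score into $\Delta$ equal \emph{pieces}, one for each edge at that item. Partition the right vertices into $B=n/(2s)$ \emph{buckets} of $2s$ vertices. Bucket $u$ receives $M$ pieces, which we denote by $\rho_ux$.

For a function $f:[n]\to[0,w_0]$, the averages of $f$ over the edges at the right vertices have variance at most $\theta^2w_0^2$. Averaging within buckets does not increase the variance. By Chebyshev's inequality, all but $\zeta B$ buckets $u$ satisfy
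\begin{equation}\label{eq:sample}
\sum_{\text{pieces in }u}f(\text{item of the piece})\le\frac Mn\sum_{p=1}^nf(p)+\eta M .
\end{equation}

We define two kinds of $\F_2$-linear checksums. The $i$th \emph{inner checksum} is $G_ix=(g_i\rho_ux)_{u\in[B]}$, and it has $n\alpha/M$ bits. For the \emph{outer checksum}, read each bucket as a block of $s$ elements of $\F_{2^{2\alpha}}$. Interpolate these $B$ blocks by a polynomial of degree less than $sB$. Let $G_0x$ be the next $\lceil\eta B\rceil$ blocks of its folded Reed--Solomon encoding. If $x\ne0$ and $G_0x=0$, counting roots shows that $x$ is nonzero in more than $\eta B$ buckets.

\begin{lemma}\label{lem:global}
Let $W\subseteq\ker G_0$ be a subspace of dimension at most $w_0$, and let $W_p$ be its projection to item $p$. Then
\[
\sum_{i=1}^R\dim(W\cap\ker G_i)\le\frac Mn\sum_{p=1}^n\dim W_p+\eta M\dim W .
\]
\end{lemma}

\begin{IEEEproof}
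We use induction on $\dim W$, and may assume that $W\ne0$. For each of the at most $2^{w_0^2}$ subspaces $W'\subseteq W$, put $f_{W'}(p)=\dim W_p-\dim W_p'$. At most $\eta B$ buckets violate~\eqref{eq:sample} for one of these functions. Hence some bucket $u$ satisfies~\eqref{eq:sample} for all of them and has $\rho_uW\ne0$.

Take $W'=W\cap\ker\rho_u$. The projection to a piece of item $p$ in bucket $u$ vanishes on $W_p'$. So the image of $W$ in this piece has dimension at most $f_{W'}(p)$. By~\eqref{eq:inner} and~\eqref{eq:sample},
\[
\sum_i\dim(\rho_uW\cap\ker g_i)\le\frac Mn\sum_p(\dim W_p-\dim W_p')+\eta M .
\]
Also, $\dim(W\cap\ker G_i)\le\dim(W'\cap\ker G_i)+\dim(\rho_uW\cap\ker g_i)$. Adding the induction hypothesis for $W'$ gives the claim.
\end{IEEEproof}

\subsection{The protocol}

Let $t=\min\{n-d,\,k+O(n/\sqrt{\log n})\}$ be the error bound supplied by Lemma~\ref{lem:tags}. Put $\delta=d/n$, $\tau=t/n$, and
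\[
r_0=\lceil(\delta+\tau+3\eta)M\rceil,\qquad r_1=\lceil\tau M/m\rceil .
\]
Since $r_0+mr_1\le R$, we can form $m$ disjoint groups of $r_1$ inner checksums with indices above $r_0$.

\begin{algorithm}
\caption{Polynomial-Time Protocol}\label{prot:fast}
The transmitter sends the tags and $G_0x,G_1x,\dots,G_{r_0}x$\;
The receiver computes $z$ and the set $\Lambda$ of words that have these checksums and differ from $z$ on at most $t$ undeleted items\;
The receiver names a group whose checksums are jointly injective on $\Lambda$\;
The transmitter sends the checksums of $x$ in that group.
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fast}]
If $N_b=n$, the transmitter sends the permutation. Otherwise we use Protocol~\ref{prot:fast}. By Lemma~\ref{lem:tags}, $x\in\Lambda$.

\emph{A suitable group exists.} We may assume that $|\Lambda|>1$. Take $w+1$ affinely independent members of $\Lambda$, where $1\le w\le w_0$, and let $W$ be the span of their differences. For a deleted item $p$, we have $\dim W_p\le w$. For any other item, $\dim W_p$ is at most the number of these members that differ from $z$ at $p$. Thus $\sum_p\dim W_p\le wd+(w+1)t$. Since $G_0,\dots,G_{r_0}$ vanish on $W$, Lemma~\ref{lem:global} gives
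\begin{equation}\label{eq:groups}
\sum_{i>r_0}\dim(W\cap\ker G_i)\le M\big(w\delta+(w+1)\tau+\eta w\big)-r_0w\le M(\tau-2\eta w).
\end{equation}
The right side is negative for $w=w_0$. So the affine hull of $\Lambda$ has dimension less than $w_0$, and we may take $W$ to contain all differences of members of $\Lambda$. If no group were injective on $\Lambda$, the left side of~\eqref{eq:groups} would be at least $mr_1\ge\tau M$, a contradiction.

\emph{The list can be computed.} Complete $z$ arbitrarily on the deleted items. Let $\Lambda_u$ consist of the possible contents of bucket $u$ that have the transmitted values of $g_1,\dots,g_{r_0}$ and differ from $\rho_uz$ in at most $(\delta+\tau+\eta)M$ pieces. If $\Lambda_u$ had $w_0+1$ affinely independent members, then~\eqref{eq:inner} would give
\[
r_0w_0\le(w_0+1)(\delta+\tau+\eta)M .
\]
This implies $2=2\eta w_0\le\delta+\tau+\eta$, which is false. Hence $|\Lambda_u|\le2^{w_0}$. The receiver finds $\Lambda_u$ by solving one linear system for each of the at most $2^M$ possible sets of differing pieces.

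For $x'\in\Lambda$, apply~\eqref{eq:sample} to the indicator of the items on which $x'$ and $z$ differ. This shows that $\rho_ux'\in\Lambda_u$ for all but $\zeta B\le\eta B/4$ buckets. The blocks of $G_0x'$ are known exactly. The outer code has rate at most $1/(1+\eta)\le1-\eta/2$, and its field has size $O(n^2)$. List recovery therefore outputs a superset of $\Lambda$ in polynomial time. The receiver filters this set and tests each group.

\emph{Cost.} The checksums that are sent take at most
\[
(r_0+r_1)\frac{n\alpha}{M}+2s\alpha\lceil\eta B\rceil\le\left(d+t+\frac tm+7\eta n\right)\alpha
\]
bits for large $n$. The tags take $o(n\log n)$ bits. Also, $t\le k+o(n)$ and $\alpha=\log n+O(1)$. Taking $\eta\le\varepsilon/8$ proves the theorem.
\end{IEEEproof}

\section{Conclusion}

With $b$ bits of feedback, synchronization from $d$ deletions and $k$ other edits costs $\min\{n,d+k+\lfloor k/2^b\rfloor\}$ symbols to first order. We proved this for a fixed number of long scores, and for permutations with $n^{1-o(1)}$ deletions and edits in total. In both cases, additional rounds do not improve on a single feedback message, and deletions incur no first-order penalty from limited feedback. For permutations with fewer edits, we showed that the cost is within a factor $1+2^{-b}$ of the genie-aided limit, up to lower-order terms. The exact constant in that range is left open. At $b=0$, this question is closely tied to the optimal redundancy of permutation codes that correct several deletions.

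\end{document}
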